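# The Worst-Case Error of Correlation Matching for Video Starvation in Networks with Long-Range-Dependent Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, El-Azouzi, Jimenez and Xu compute the starvation probability of a video stream by replacing Long-Range-Dependent (LRD) traffic with a Markov Modulated Fluid Model (MMFM). We determine the accuracy that can be guaranteed when a model reproduces every correlation of the traffic up to order $k\ge2$. We consider stationary fluid sources with rates in a fixed interval of positive numbers and autocovariance $O(t^{2H-2})$, $1/2<H<1$. The mean rate $m$ and the playback rate $\mu$ stay away from the ends of that interval. The error is the area between the true and the predicted starvation probabilities, as functions of the prefetching threshold. For a file of size $Z\ge 1$, its worst-case value is

$$\Theta\!\left(\frac{Z^{2H-1}}{\delta(1+k\delta)}\right),\qquad \delta=(m-\mu)^++Z^{H-1}.$$

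In particular, for $m\le\mu$, all orders up to $Z^{1-H}$ together improve the worst case by only a constant factor. The lower bound comes from explicit MMFMs with $O(k)$ states and identical $k$-point distributions. The upper bound comes from a polynomial approximation of a running maximum that loses no logarithmic factor.

## I. Introduction

A video player chooses how many frames to prefetch before it starts. A small threshold shortens the start-up delay but makes frozen images more likely. The choice is therefore made from the curve that gives the starvation probability as a function of the threshold.

Ye et al. [1] compute this curve for a finite file and an arbitrary MMFM. Their target is LRD traffic, and they justify the MMFM by its ability to mimic short-term and long-term correlation. A prediction obtained in this way has two sources of error:

- *Solution error*, made in computing the starvation probability of the model.
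- *Fitting error*, made because the model shares only some statistics with the traffic.

Better numerical methods reduce the first. In this paper we study the second. We allow the fitted model any number of states, and we grant it the exact correlations of the traffic, at all lags, up to order $k$. The usual autocorrelation fit is $k=2$.

How much is gained by fitting higher orders? How does the answer depend on the file size, the load and the Hurst parameter $H$? We answer both questions up to constant factors, for the class of sources described in the abstract and defined in Section III. With $d=(m-\mu)^+$, the worst-case error has the following order.

| Load | Critical order $k^*$ | Error for $2\le k\le k^*$ | Error for $k\ge k^*$ |
|---|---|---|---|
| $d\le Z^{H-1}$ | $Z^{1-H}$ | $Z^H$ | $Z/k$ |
| $d\ge Z^{H-1}$ | $1/d$ | $Z^{2H-1}/d$ | $Z^{2H-1}/(kd^2)$ |

Below the critical order, the worst case is comparable to that of a model which only has the right mean and obeys the same covariance bound. The failure can be complete. For $m\le\mu$ and $2\le k\le Z^{1-H}$, we construct two LRD sources with the same $k$-point distributions. One starves with probability at most 1% and the other with probability at least 99%, over a range of thresholds of length proportional to $Z^H$.

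## II. Related Works

ParandehGheibi et al. [2] characterize the prefetching needed under Poisson arrivals, and [1] treats Markov fluid arrivals. Both take the traffic law as known. Andersen and Nielsen [3] fit Markovian models to the second-order statistics of LRD traffic.

Hajek and He [4] and Andersen and Nielsen [5] show that inputs with equal second-order statistics can have very different queueing behaviour. Casale, Zhang and Smirni [6] find on traces that fitting higher orders improves predictions. To our knowledge, no matching upper and lower bounds were known for the error left at order $k$.

The closest mathematical result concerns a single random variable. Kong and Valiant [7] prove that two laws on $[-1,1]$ with $k$ common moments are within Wasserstein distance $O(1/k)$, and that this is tight. Our examples use the same device of moment-matched laws, with additional control of the variance. Our upper bound needs more, because starvation depends on the whole arrival path. Maxima of $k$-wise independent random walks are studied in [8], [9]. There the reference process has independent increments, whereas here both processes are arbitrary within the class.

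The link between agreement of $k$-point laws and polynomial approximation is developed in [10]. We borrow the square-root degree of the OR function from Nisan and Szegedy [11]. We also borrow from quantum search [12] the idea of recursing with a large constant branching factor. Our proofs use no quantum computation.

Section III defines the model and the error. Section IV approximates the buffer dynamics by polynomials, and Section V derives the upper bounds. Section VI constructs the sources that attain them. Section VII gives a small example and Section VIII concludes.

## III. System Model Description

Fix $0<\lambda_-<\mu<\lambda_+$. A *path* is a measurable arrival rate $\lambda:[0,\infty)\to[\lambda_-,\lambda_+]$, and a *source* is a jointly measurable random path. Put

$$A(t)=\int_0^t\lambda(s)\,ds,\qquad T_x=A^{-1}(x),\qquad T=Z/\lambda_-.$$

The file has $Z$ frames, so it arrives by time $T$. The buffer is unlimited. With threshold $x$, playback starts at $T_x$ and runs at rate $\mu$. A starvation occurs if $A(t)<\mu(t-T_x)$ for some $t\le T_Z$. Define

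$$Y(t)=t-\frac{A(t)}{\mu},\qquad D_Z=\max_{0\le t\le T_Z}Y(t),\qquad X_Z=A(D_Z)\in[0,Z).$$

A starvation occurs exactly when $T_x<D_Z$. Hence $X_Z$ is the least threshold that avoids it, and the starvation probability is

$$P_s(x)=P\{X_Z>x\}.$$

In [1], merely touching zero also counts as a starvation. This changes $P_s(x)$ for at most countably many $x$.

Two sources *agree to order $k$* if $E[\lambda(t_1)\cdots\lambda(t_j)]$ is the same for both, for all $j\le k$ and all times. This holds if they have the same *$k$-point distributions*, that is, the same law of $(\lambda(t_1),\dots,\lambda(t_k))$ for all times. Primes refer to the second source. The error between the two is

$$\mathrm{Err}=\int_0^Z|P_s(x)-P'_s(x)|\,dx .$$

Equivalently, Err is the absolute difference between the thresholds that the two sources require, averaged over all target starvation probabilities. Taking $g'=\operatorname{sign}(P_s-P_s')$ gives

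$$\mathrm{Err}=E g(X_Z)-E g(X'_Z)\quad\text{for some 1-Lipschitz } g.\tag{1}$$

Fix $H\in(1/2,1)$, $V>0$ and $w>0$. We assume that $\mu$ and $m$ lie in $[\lambda_-+3w,\lambda_+-3w]$. Let $\mathcal S(m)$ be the class of stationary sources with mean $m$ and

$$|\operatorname{Cov}(\lambda(0),\lambda(t))|\le Vt^{2H-2},\qquad t>0.$$

Let $\mathcal E_k(Z)$ be the supremum of Err over pairs in $\mathcal S(m)$ that agree to order $k$. Throughout,

$$d=(m-\mu)^+,\qquad \delta=d+Z^{H-1}.$$

The positive constants $c,C$ may change from line to line. They depend only on $\lambda_\pm,\mu,H,V,w$, and never on $m$, $k$ or $Z$.

## IV. Analysis of the Queuing Model

### A. Sensitivity of the Least Threshold

**Lemma 1.** *For two paths, $|X_Z-\tilde X_Z|\le C\sup_{t\le T}|A(t)-\tilde A(t)|$. A constant rate $r$ gives $X_Z=Z(1-r/\mu)^+$. A path with $\lambda\ge\mu$ on $[0,T]$ gives $X_Z=0$.*

*Proof.* Let $e$ be the supremum. Then $|T_Z-\tilde T_Z|\le e/\lambda_-$ and $|Y-\tilde Y|\le e/\mu$ on $[0,T]$. Since $Y'\le1$, the map $s\mapsto\max_{[0,s]}Y$ is 1-Lipschitz. So $|D_Z-\tilde D_Z|\le Ce$, and $|X_Z-\tilde X_Z|\le e+C\lambda_+e$. The other claims follow from the definitions. ∎

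We control such suprema by a quadratic form. For $y:[0,T]\to[-\lambda_+,\lambda_+]$, let $\Delta_{j,i}$ be the integral of $y$ over the $i$-th of the $2^j$ dyadic subintervals of $[0,T]$. With $\kappa=H-1/2$, put

$$R(y)^2=\sum_{j\ge0}2^{j\kappa}\sum_{i=1}^{2^j}\Delta_{j,i}^2 .$$

**Lemma 2.** *The series converges uniformly in $y$, and*

$$\sup_{t\le T}\Big|\int_0^ty\Big|\le CR(y),\qquad R(y)\le CT.$$

*If $y$ is random and $|E\,y(s)y(t)|\le V_0|t-s|^{2H-2}$, then $E R(y)^2\le CV_0T^{2H}$.*

*Proof.* The $j$-th term is at most $\lambda_+^2T^22^{j(\kappa-1)}$. The binary expansion of $t/T$ and the Cauchy–Schwarz inequality give

$$\Big|\int_0^ty\Big|\le\sum_j\max_i|\Delta_{j,i}|\le\Big(\sum_j2^{-j\kappa}\Big)^{1/2}R(y).$$

Finally, $E\Delta_{j,i}^2\le CV_0(T2^{-j})^{2H}$, so the $j$-th term has mean at most $CV_0T^{2H}2^{-j\kappa}$. ∎

Consequently, if the difference $y$ of two random paths satisfies the last hypothesis of Lemma 2, then

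$$E|X_Z-\tilde X_Z|\le C\sqrt{V_0}\,Z^H.\tag{2}$$

### B. Polynomial Estimators

Let $\mathcal P_n$ consist of the polynomials of degree at most $n$ in finitely many values $A(t)$, $t\le T$, together with their uniform limits on the set of paths. By Fubini's theorem, *two sources that agree to order $k$ give the same mean to every member of $\mathcal P_k$.*

An *estimator of degree at most $n$* is a finite list of numbers $y_i$ and functions $\Phi_i\in\mathcal P_n$, with $\Phi_i\ge0$ and $\sum_i\Phi_i=1$ on every path. We view it as a random experiment that outputs $y_i$ with probability $\Phi_i$. We write $\hat E$ for the mean over this experiment with the path fixed.

Estimators can be run one after another with fresh randomness, each chosen according to the earlier outputs. The probabilities multiply, so the result is an estimator and the degree bounds add.

Let $G$ be a bounded function of the path.

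- $G$ *has cost $K$* if, for every $\eta>0$, some estimator $\hat G$ of degree at most $K/\eta$ satisfies $\hat E|\hat G-G|\le\eta$ on every path. Outputs may be clipped to any interval that contains the range of $G$.
- An *$(a,\eta)$-test* for $G$ is a polynomial $\Phi\in\mathcal P_n$, for some $n$, with values in $[0,1]$, such that $\Phi\le1/3$ when $G\le a$ and $\Phi\ge2/3$ when $G\ge a+\eta$. We read $\Phi$ as the probability of accepting.

Repeating a test $n$ times and taking the majority multiplies its degree by $n$. By Hoeffding's inequality, it reduces the error probability from $1/3$ to $e^{-n/18}$. If the range of $G$ lies in an interval shorter than $\eta$, a constant is an $(a,\eta)$-test.

**Lemma 3.** *If $G$ has $(a,\eta)$-tests of degree at most $K/\eta$ for all $a$ and $\eta>0$, then it has cost $CK$. If it has cost $K$, then it has such tests of degree at most $6K/\eta$.*

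*Proof.* For the second claim, estimate $G$ with mean error $\eta/6$ and accept if $\hat G\ge a+\eta/2$. Markov's inequality bounds the error probability by $1/3$.

For the first claim, start from an interval of length $\ell_0$ that contains the range of $G$. Put $\ell_j=(2/3)^j\ell_0$, and let $J\ge0$ be the least integer with $\ell_J\le\eta/2$. At step $j<J$ the current interval is $[u,u+\ell_j]$. Run the $(u+\ell_j/3,\ell_j/3)$-test $20(J-j)$ times. Keep the upper two thirds of the interval if the majority accepts, and the lower two thirds otherwise. Output the midpoint of the last interval.

The probability that $G$ first leaves the interval at step $j$ is at most $3^{-(J-j)}$. In that case the final error is at most $\ell_j$. So the mean error is at most

$$\ell_J+\sum_{j<J}3^{-(J-j)}\ell_j\le2\ell_J\le\eta .$$

If $J=0$ the degree is zero. Otherwise $\ell_J>\eta/3$, and the degree is at most

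$$\sum_{j<J}\frac{60(J-j)K}{\ell_j}\le\frac{60K}{\ell_J}\sum_{i\ge1}i(2/3)^i\le \frac{CK}{\eta}.\qquad∎$$

We use Jackson's theorem [13] in the following form. An $L$-Lipschitz function on $[-1,1]$ is within $6L/n$ of a polynomial of degree at most $n$, for every $n\ge1$. If the function is even, symmetrizing makes the polynomial even.

**Lemma 4.** *Let $|G|\le\ell$. If $G\in\mathcal P_1$, or if $G\ge0$ and $G^2\in\mathcal P_2$, then $G$ has cost $C\ell$.*

*Proof.* By Lemma 3 it suffices to build tests, and we may assume $\eta\le2\ell$. Let $f$ equal $1/6$ below $a$, equal $5/6$ above $a+\eta$, and be linear in between. Approximate $f$ on $[-\ell,\ell]$ within $1/6$ by a polynomial of degree at most $C\ell/\eta$, and evaluate it at $G$. In the second case, approximate $f(|u|)$ by an even polynomial, which is a polynomial in $G^2$. ∎

### C. The Running Maximum

For $I=[s,s+\ell]\subset[0,T]$, let

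$$M_I=\max_{t\in I}\,(Y(t)-Y(s))\in[0,\ell].$$

This maximum runs over all times in $I$. Nevertheless, its cost has the same order as that of a single increment of $Y$.

**Lemma 5.** *$M_I$ has cost $C\ell$.*

*Proof.* Let $B\ge4$ be a perfect square, to be fixed below, and let $n=3\sqrt B$. For $u=B\sin^2\theta\in[0,B]$, define

$$F(u)=1-\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2=\sum_{|j|<n}\frac{n-|j|}{n^2}\,2\sin^2(j\theta).$$

The equality is Fejér's identity. Thus $F$ is a polynomial in $u$ of degree less than $n$, with values in $[0,1]$. The first expression gives $F(u)\ge1-1/(9u)$. The second, with $|\sin j\theta|\le|j\sin\theta|$, gives $F(u)\le18u$. Hence

$$F(u)\le\tfrac13\ \text{ for } u\le\tfrac1{54},\qquad F(u)\ge\tfrac23\ \text{ for } u\ge\tfrac12.\tag{3}$$

We show that, for a constant $K$, every $M_I$ has $(a,\eta)$-tests of degree at most $K\ell/\eta$. We use induction on the least integer $r\ge0$ with $\ell/\eta<(B/2)^r$. For $r=0$ a constant test suffices.

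For $r\ge1$, cut $I$ into $B$ equal intervals $I_i$ with left ends $s_i$. Put $U_i=Y(s_i)-Y(s)$, so that

$$M_I=\max_i\,(U_i+M_{I_i}).$$

We have $U_i\in\mathcal P_1$ and $|U_i|\le C\ell$. By Lemma 4 and Markov's inequality, an estimator $\hat U_i$ of degree at most $C\ell/\eta$ is within $\eta/4$ of $U_i$ with probability at least $5/6$.

Given its output, run the $(a-\hat U_i+\eta/4,\ \eta/2)$-test for $M_{I_i}$, repeated a constant number of times to bring its error down to $1/6$. The induction hypothesis supplies this test, since its length-to-gap ratio is $(2/B)\ell/\eta$. The combination is an $(a,\eta)$-test for $U_i+M_{I_i}$ of degree at most $C(1+K/B)\ell/\eta$.

Repeat the combination $O(\log B)$ times to obtain a test $\Phi_i$ with error at most $1/(54B)$. By (3), $F(\sum_i\Phi_i)$ is an $(a,\eta)$-test for $M_I$. Its degree is at most

$$C_*\sqrt B\,\log B\,\Big(1+\frac KB\Big)\frac\ell\eta,$$

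where $C_*$ does not depend on $B$ or $K$. Fix $B$ with $C_*\log B/\sqrt B\le1/2$, and take $K=2C_*\sqrt B\log B$. This closes the induction, and Lemma 3 finishes the proof. ∎

**Proposition 1.** *For every $Z>0$, $X_Z$ has cost $CZ$.*

*Proof.* Let $a\in[0,T]$. If $T_Z\le a$, then $A(a)\ge Z$. If $T_Z\ge a+\eta$, then $A(a)\le Z-\lambda_-\eta$. A test for $-A(a)$ therefore gives an $(a,\eta)$-test for $T_Z$ of degree at most $CZ/\eta$. For $a\notin[0,T]$ a constant test works. So $T_Z$ has cost $CZ$.

Now run three estimators, each with mean error $\eta$ and degree at most $CZ/\eta$:

1. Estimate $T_Z$ by $\hat s\in[0,T]$.
2. Estimate $M_{[0,\hat s]}$ by $\hat D\in[0,T]$, using Lemma 5.
3. Estimate $A(\hat D)$ by $\hat X$, using Lemma 4.

Since $M_{[0,s]}$ is 1-Lipschitz in $s$, we have $\hat E|\hat D-D_Z|\le2\eta$. Hence $\hat E|\hat X-X_Z|\le(1+2\lambda_+)\eta$. Rescaling $\eta$ gives the claim. ∎

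## V. Accuracy of the Fitted Model

### A. Arbitrary Sources

The first result needs neither stationarity nor a covariance bound.

**Theorem 1.** *If two sources with rates in $[\lambda_-,\lambda_+]$ agree to order $k\ge1$, then $\mathrm{Err}\le CZ/k$. Moreover, for all $x,\Delta>0$,*

$$P_s(x+\Delta)\le P'_s(x)+3e^{-ck\Delta/Z}.$$

*Proof.* Proposition 1 gives an estimator $\hat X$ of degree at most $k$ and mean error at most $CZ/k$. For $g$ as in (1), the function $\hat Eg(\hat X)$ belongs to $\mathcal P_k$ and is within $CZ/k$ of $g(X_Z)$. It has the same mean under both sources, which proves the first claim.

For the second, take an $(x,\Delta)$-test for $X_Z$ of degree at most $CZ/\Delta$. Repeat it $n=\lfloor k\Delta/(CZ)\rfloor$ times; the claim is trivial if $n=0$. The majority test $\Phi$ lies in $\mathcal P_k$, so

$$P_s(x+\Delta)-e^{-n/18}\le E\Phi=E'\Phi\le P'_s(x)+e^{-n/18}.$$

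Finally, $2e^{-n/18}\le3e^{-k\Delta/(18CZ)}$. ∎

### B. Sources with a Covariance Bound

When $m>\mu$, a late starvation requires a large deviation of the arrivals from their mean. We use this to concentrate the approximation error on rare paths.

**Theorem 2.** *Let $Z\ge1$. Any two sources in $\mathcal S(m)$ satisfy $\mathrm{Err}\le CZ^{2H-1}/\delta$. If they agree to order $k\ge2$, they also satisfy $\mathrm{Err}\le CZ^{2H-1}/(k\delta^2)$.*

*Proof.* Suppose first that $d\le Z^{H-1}$, so that $\delta\le2Z^{H-1}$. Comparing each source with the constant path $m$ in (2) gives $\mathrm{Err}\le CZ^H$. This is the first bound, and Theorem 1 gives the second.

Now let $d>Z^{H-1}$, so that $\delta\le2d$. For $g$ as in (1), write

$$g(X_Z)-g(0)=\sum_{z=Z,\,Z/2,\,Z/4,\dots}G_z,\qquad G_z=g(X_z)-g(X_{z/2}).\tag{4}$$

Here $X_z$ is the least threshold for a file of size $z$. We have $0\le X_{z/2}\le X_z\le z$, so the series converges uniformly.

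Let $R_z=R(\lambda-m)$, computed on $[0,z/\lambda_-]$. By Lemma 2, $R_z^2\in\mathcal P_2$, $R_z\le Cz$, and $ER_z^2\le Cz^{2H}$ under both sources. The constant path $m$ has $X_z=0$, so Lemmas 1 and 2 give

$$|G_z|\le X_z\le C_1R_z$$

for a constant $C_1$.

If $G_z\ne0$, then $D_z>D_{z/2}\ge0$. So $A(t)<\mu t$ at some time $t$ with $z/(2\lambda_+)\le t\le z/\lambda_-$. At that time $mt-A(t)>dz/(2\lambda_+)$. By Lemma 2,

$$G_z\neq0\quad\Longrightarrow\quad R_z\ge\rho:=c\,dz .$$

It follows that $|G_z|\le C_1R_z^2/\rho$, and thus $E|G_z|\le Cz^{2H-1}/d$. Since $2H-1>0$, summing in (4) proves the first bound.

For the second bound, define for $r\ge0$

$$\varphi(y,r)=\frac{\max\{-C_1r,\ \min\{y,C_1r\}\}}{\max\{r,\rho\}^2}.$$

This function is $C/\rho^2$-Lipschitz in each variable, and $G_z=R_z^2\,\varphi(G_z,R_z)$ on every path.

Both $G_z$ and $R_z$ have cost $Cz$, by Proposition 1 and Lemma 4. Estimate them with total degree at most $k/3$ and mean errors at most $Cz/k$, keeping $\hat R_z\ge0$. Then $\Psi=\hat E\varphi(\hat G_z,\hat R_z)$ satisfies

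$$|G_z-R_z^2\Psi|\le\frac{Cz}{k\rho^2}\,R_z^2 .$$

Since $2+\lfloor k/3\rfloor\le k$ for $k\ge2$, we have $R_z^2\Psi\in\mathcal P_k$. Its mean is the same under both sources. Therefore

$$|EG_z-E'G_z|\le\frac{Cz\cdot z^{2H}}{k\rho^2}\le\frac{Cz^{2H-1}}{kd^2}.$$

Summing in (4) completes the proof. ∎

## VI. The Two-Rate MMFM Source

We now show that Theorem 2 cannot be improved. Our sources switch between two rates. A slowly varying hidden state biases the switching, and statistics of order $k$ reveal only $k$ moments of this state.

### A. The Hidden State

The next lemma, proved in the Appendix, gives two laws that are concentrated at different points but have the same moments and a small variance.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. For $k\ge2$ and $0<\varepsilon\le1/8$, there are probability laws $\nu,\nu'$, each on at most $2k+6$ points of $[-k,k]$, with equal moments up to order $k$. They have mean zero and variance at most $C_0\varepsilon$, and*

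$$\nu\{0\}\ge1-C_0\varepsilon,\qquad\nu'\{-\varepsilon\}\ge1-C_0\varepsilon .$$

Put $\lambda_1=\lambda_-+w$ and $\lambda_2=\lambda_+-w$. Let $\xi$ be a finitely supported law on $[\lambda_-+2w,\lambda_+-2w]$ with mean $m$ and variance $\sigma^2$. Take two independent Poisson clocks on $\mathbb R$, a slow one of rate $\alpha$ and a fast one of rate $\gamma$.

- At each slow ring, the hidden state $r(t)$ is drawn afresh from $\xi$.
- At each ring of either clock, $\lambda(t)$ is drawn afresh from $\{\lambda_1,\lambda_2\}$, with mean equal to the current hidden state.

The pair $(r(t),\lambda(t))$ is a stationary irreducible Markov chain, so this source is an MMFM with mean $m$. Let $X^r_Z$ be the least threshold for the path $r(\cdot)$.

**Lemma 7.** *For fixed $\alpha$ and $\gamma$, the $k$-point distributions of $\lambda$ depend on $\xi$ only through its first $k$ moments. Moreover,*

$$0\le\operatorname{Cov}(\lambda(0),\lambda(t))\le(\sigma^2\alpha^{2H-2}+\lambda_+^2\gamma^{2H-2})\,t^{2H-2},\tag{5}$$

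$$E|X_Z-X^r_Z|\le C\gamma^{H-1}Z^H.\tag{6}$$

*Proof.* Condition on the clocks. Any $k$ times see at most $k$ distinct draws of $\lambda$. Given also the hidden states, these draws are independent, and the probability of each outcome is affine in the corresponding hidden state. Hidden states in different slow intervals are independent. So the probability of any pattern is a product of $\xi$-means of polynomials of degree at most $k$.

The process $y=\lambda-r$ has conditional mean zero given the clocks and $r$. Hence

$$\operatorname{Cov}(\lambda(0),\lambda(t))=\sigma^2e^{-\alpha t}+E\,y(0)y(t),\qquad 0\le E\,y(0)y(t)\le\lambda_+^2e^{-\gamma t}.$$

The inequality $e^{-u}\le u^{2H-2}$ for $u>0$ gives (5). Together with (2), it also gives (6). ∎

### B. The Lower Bound

Below, $c_p>0$ may depend on $p$ as well as on the fixed parameters.

**Theorem 3.** *Let $0<p<1/2$, $k\ge2$ and $Z\ge1$. There are two irreducible MMFMs in $\mathcal S(m)$, with two arrival rates, at most $4k+14$ states, and the same $k$-point distributions, such that*

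$$P_s(x)\le pq,\qquad P'_s(x)\ge(1-p)q\qquad\text{for all }x\in J.$$

*Here $J\subset(0,Z)$ is an interval of length at least $c_pZ\min\{\delta,1/k\}$, and $q\ge c_pZ^{2H-2}/\delta^2$. If $m\le\mu$, then $q=1$.*

*Proof.* Take $\varepsilon=\min\{1/8,\ p/(2C_0+2)\}$ and the laws of Lemma 6. Let $c_1\in(0,1/2]$ be a small constant depending on $p$, and set

$$\alpha=\frac\varepsilon T,\qquad b=c_1\min\{\delta,1/k\},\qquad m_0=\min\{m,\mu\}=m-d.$$

If $d=0$, put $q=1$. If $d>0$, put

$$q=c_1Z^{2H-2}/\delta^2\le c_1,\qquad m_1=m+\frac{qd}{1-q}.$$

Define $\xi$ as follows. With probability $q$ the hidden state is $m_0+b\zeta$, where $\zeta$ has law $\nu$. Otherwise it is $m_1$. Define $\xi'$ in the same way from $\nu'$. Both laws have mean $m$, have at most $2k+7$ atoms, and share their first $k$ moments. By Lemma 7, the two MMFMs have the same $k$-point distributions.

*Membership in $\mathcal S(m)$.* For small $c_1$ we have $bk\le w$ and $m_1-m\le w$, so the supports lie in the allowed interval. If $d=0$, then $\sigma^2\le C_0\varepsilon b^2$. If $d>0$, then

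$$\sigma^2\le q(d^2+C_0\varepsilon b^2)+\frac{q^2d^2}{1-q}\le Cq\delta^2 .$$

In both cases $\sigma^2\le Cc_1Z^{2H-2}$. Hence $\sigma^2\alpha^{2H-2}\le Cc_1\varepsilon^{2H-2}$, and we fix $c_1$ so that this is at most $V/4$.

Put $x_0=Z(1-m_0/\mu)$ and $h=\varepsilon bZ/\mu$. Choose $\gamma$ so large that $\lambda_+^2\gamma^{2H-2}\le V/4$ and that the right side of (6) is at most $\varepsilon qh/6$. By (5), both covariances are at most $(V/2)t^{2H-2}$.

*The first source.* The mean number of hidden states used in $[0,T]$ is $1+\varepsilon\le2$. So, outside an event of probability at most $2C_0\varepsilon q$, none of them comes from a draw with $\zeta\ne0$. If $d=0$, the hidden path is then constantly $m$. If $d>0$, it stays in $\{\mu,m_1\}$ and $x_0=0$. In both cases Lemma 1 gives $X^r_Z=x_0$.

*The second source.* With probability at least

$$e^{-\varepsilon}q(1-C_0\varepsilon)\ge q\,(1-(C_0+1)\varepsilon),$$

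the slow clock does not ring in $[0,T]$ and the hidden state is $m_0-\varepsilon b$. Lemma 1 then gives $X^r_Z=x_0+h<Z$.

*Conclusion.* For each source we have

$$E|X_Z-X_Z^r|\le\varepsilon qh/3,\tag{7}$$

so $P\{|X_Z-X^r_Z|\ge h/3\}\le\varepsilon q$. On $J=[x_0+h/3,\ x_0+2h/3]$ we obtain

$$P_s(x)\le(2C_0+1)\varepsilon q\le pq,\qquad P_s'(x)\ge(1-(C_0+2)\varepsilon)q\ge(1-p)q .$$

The length of $J$ is $h/3\ge c_pZ\min\{\delta,1/k\}$. ∎

We can now state the main result.

**Theorem 4.** *Under the assumptions of Section III, for all $k\ge2$ and $Z\ge1$,*

$$\frac{c\,Z^{2H-1}}{\delta(1+k\delta)}\le\mathcal E_k(Z)\le\frac{C\,Z^{2H-1}}{\delta(1+k\delta)}.$$

*Proof.* Theorem 2 gives $\mathcal E_k(Z)\le CZ^{2H-1}\delta^{-2}\min\{\delta,1/k\}$. Theorem 3 with $p=1/4$ gives $\mathcal E_k(Z)\ge q|J|/2$, which has the same order. Finally, $\min\{\delta,1/k\}$ is within a factor two of $\delta/(1+k\delta)$. ∎

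The two sources of Theorem 3 supply identical data to any method that uses only $k$-point distributions. By the triangle inequality, such a method makes at least half of their mutual error on one of them, whatever model it fits.

### C. Sources with Power-Law Covariance

The covariance of a finite irreducible MMFM eventually decays exponentially. The separation persists for sources that are LRD in the strict sense.

**Corollary 1.** *Let $m\le\mu$, $0<p<1/2$ and $2\le k\le Z^{1-H}$. There are two sources in $\mathcal S(m)$ with the same $k$-point distributions and with*

$$c_pt^{2H-2}\le\operatorname{Cov}(\lambda(0),\lambda(t))\le Vt^{2H-2},\qquad t\ge1,$$

*such that $P_s\le p$ and $P'_s\ge1-p$ on an interval of length at least $c_pZ^H$.*

*Proof.* Take a stationary renewal process whose intervals have tail $(1+t)^{2H-3}$. Let $\psi(t)$ be an independent fair sign on each interval. The covariance of $\psi$ at lag $t$ is the probability of no renewal in $[0,t]$, which is $(1+t)^{2H-2}$.

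Add an independent copy of $\beta\psi$ to each source of Theorem 3, with $0<\beta\le\min\{w,\sqrt{V/2}\}$. The $k$-point distributions remain equal, and the sources remain in $\mathcal S(m)$. By (2), $X_Z$ changes by at most $C\beta Z^H$ in mean.

Here $q=1$ and $h=\varepsilon c_1Z^H/\mu$. So a constant $\beta$, independent of $k$ and $Z$, makes this change at most $\varepsilon h/6$. Then (7) still holds, and the last step of the proof of Theorem 3 applies. By (5), the new covariance is at least $\beta^2(1+t)^{2H-2}$. ∎

Conversely, Theorem 1 rules out such a separation on an interval of length $\Delta$ once $k$ exceeds a constant multiple of $Z/\Delta$, the constant depending on $p$. So $Z^{1-H}$ is the exact order at which a separation of width $Z^H$ disappears.

## VII. Numerical Example

The mechanism is already visible for $k=3$. Let $\mu=25$ frames per second, $Z=1000$, $\lambda_1=10$ and $\lambda_2=40$. Let $\xi$ put masses $1/8,\,3/4,\,1/8$ on $15,\,25,\,35$, and let $\xi'$ put masses $1/2,\,1/2$ on $20,\,30$.

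Both laws have mean 25, variance 25 and third central moment zero. By Lemma 7, the resulting MMFMs, with six and four states, have identical three-point distributions. As $\alpha\to0$ and $\gamma\to\infty$, Lemma 1 and (6) give the following limits.

| Threshold | $P_s(x)$ | $P'_s(x)$ |
|---|---|---|
| $0<x<200$ | $1/8$ | $1/2$ |
| $200<x<400$ | $1/8$ | $0$ |
| $x>400$ | $0$ | $0$ |

In this limit, a starvation target of 5% requires about 400 prefetched frames under the first source and about 200 under the second.

## VIII. Conclusion

For positive bounded rates and a power-law bound on the covariance, we have determined up to constants the worst-case error in the starvation curve left by matching correlations of order $k$. Higher orders improve the worst case by more than a constant factor only when $k$ exceeds $1/\delta$. Beyond that point the error decreases like $1/k$. This limit applies to the framework of [1] however many states the MMFM has and however exactly its equations are solved.

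The result is a worst-case statement. The extremal sources depend on $k$ and $Z$, and a particular source may be predicted well from fewer orders. We have not optimized the constants. Sources whose rate can vanish, and the full distribution of the number of starvations, are not covered.

## Appendix

*Proof of Lemma 6.* Define

$$U(y)=\prod_{i=1}^k\Big(1-\frac{y^2}{i^2}\Big),\qquad W(y)=(1-4y^2)(1-16y^2),$$

$$\omega(y)=(y+\varepsilon)\,y\,U(y)\,W(y).$$

The polynomial $\omega$ has $2k+6$ simple roots, namely $-\varepsilon$, $0$, $\pm\frac14$, $\pm\frac12$ and $\pm1,\dots,\pm k$. Give each root the weight $v(y)=\varepsilon/\omega'(y)$. Comparing leading coefficients in Lagrange's interpolation formula gives

$$\sum_yv(y)\,y^j=0,\qquad0\le j\le2k+4.\tag{8}$$

We have $v(0)=1$ and $v(-\varepsilon)=-1/(U(\varepsilon)W(\varepsilon))\le-1$. The other weights are small:

- At $y\in\{\pm\frac14,\pm\frac12\}$, we have $|y+\varepsilon|\ge1/8$ and $U(y)\ge\sin(\pi y)/(\pi y)\ge2/\pi$. So $|v(y)|$ is at most an absolute constant times $\varepsilon$.
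- At $y=\pm i$ with $1\le i\le k$, the derivative of $yU(y)$ has modulus $(k+i)!\,(k-i)!/(k!)^2\ge1$. Also $|y+\varepsilon|\ge i/2$ and $W(y)\ge45i^4$. So $|v(y)|\le\varepsilon/i^5$.

Therefore

$$S:=\sum_{y\ne0,-\varepsilon}|v(y)|(1+y^2)\le C_0\varepsilon/2$$

for an absolute constant $C_0$.

By (8), the positive part $v_+$ and the negative part $v_-$ have the same mass and the same moments up to order $2k+4$. Their common first moment $M=\sum_y y\,v_+(y)$ satisfies $|M|\le S$. If $M\neq0$, add to each part an atom of mass $|M|$ at the root $-\operatorname{sign}M$.

The two measures now have first moment zero and a common mass in $[1,1+2S]$. Their common second moment, computed from the positive part, is at most $2S$. Normalize them to obtain $\nu$ and $\nu'$. Both $\nu\{0\}$ and $\nu'\{-\varepsilon\}$ are at least $1/(1+2S)\ge1-C_0\varepsilon$. ∎
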